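\documentclass[a4paper,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Gset}{\mathcal{G}}
\newcommand{\Bset}{\mathcal{B}}
\newcommand{\Eset}{\mathcal{E}}
\newcommand{\Uset}{\mathcal{U}}
\newcommand{\Wfam}{\mathcal{W}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The Exceptional Set of the Polar Fractal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At infinite blocklength, the synthetic channels of Ar{\i}kan's polar code are indexed by points of the unit interval. Almost every point is known to have a threshold: it is good for all smaller erasure probabilities and bad for all larger ones. We determine the size of the set of non-dyadic points without a threshold. This set is residual and has Hausdorff dimension zero. For the gauge $h(2^{-n})=n^{-\frac12\log_2 n-\kappa}$, its Hausdorff measure is infinite if $\kappa\le\kappa^*$ and zero if $\kappa>\kappa^*$, where $\kappa^*=0.369\ldots$ is given explicitly by the first zero of a deformed exponential function. The same transition occurs for the points that polarize on no non-trivial channel. It also occurs for the points without a threshold in any channel family that is strictly ordered in the less noisy sense, such as the binary symmetric or the Gaussian channels. A non-dyadic point has a threshold in all these families if, for some $\epsilon>0$, its row at blocklength $2^n$ eventually has Hamming weight at least $n^{1+\epsilon}$. This criterion covers all non-dyadic algebraic numbers, and it fails for $\epsilon=0$.
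\end{abstract}

\begin{IEEEkeywords}
Polar codes, Reed-Muller codes, thresholds, Hausdorff measure
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A polar code~\cite{Arikan} of blocklength $2^n$ is spanned by rows of the $n$-th Kronecker power of
\begin{equation}
 F:=\begin{bmatrix}1&0\\1&1\end{bmatrix}.
\end{equation}
Each row is labeled by a word of $n$ bits. The word prescribes how the synthetic channel of that row is obtained from the physical channel. It also gives the Hamming weight of the row, by which Reed-Muller codes are defined: a word with $w$ ones labels a row of weight $2^w$.

Geiger~\cite{Geiger} read infinite labels as points $x$ of the unit interval and studied the sets of good and bad points. His picture of the \emph{polar fractal} shows a threshold function $\vartheta$. On a binary erasure channel (BEC), $x$ is good if the erasure probability is below $\vartheta(x)$ and bad if it is above. That $\vartheta(x)$ exists for almost every $x$ is~\cite[Prop.~2]{Geiger}, which rests on a lemma of Hassani, Alishahi, and Urbanke~\cite[Lem.~11]{Hassani}. Geiger asked whether it exists for every rational $x$. That case follows from the single-crossing theorem of Moore and Shannon~\cite{Moore} for reliability polynomials, but the argument needs a periodic label and an erasure channel. Later, Ordentlich and Roth~\cite{Ordentlich} proved that every long finite word has a sharp transition on the BEC, and Wu and Siegel~\cite{Wu} approximated its location for particular words. Sharpness does not tell whether the location settles down along an infinite label. To our knowledge, the best bound on the set where it fails to do so has remained that of Lebesgue measure zero.

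We show how far ``almost every'' can be improved. In Section~\ref{sec:properties} we characterize the points that polarize on no channel, in terms of their row weights. We then prove a weight criterion for the existence of a threshold, with an optimal exponent, and show that a point with a threshold on the BEC has one in every strictly ordered channel family (Definition~\ref{def:order}). Section~\ref{sec:size} contains the main result, Proposition~\ref{prop:gauge}. Informally, the exceptional set is as large as a Cantor set with
\begin{equation}
 n^{\frac12\log_2 n+0.369\ldots}
\end{equation}
intervals of length $2^{-n}$. The lower bound is a random construction, and a covering argument matches both constants in the exponent.

Throughout, $\log$ is the binary logarithm. We leave out the dyadic rationals, whose behavior is described in~\cite[Prop.~4]{Geiger}. A \emph{point} is thus a number $x=\sum_{n\ge1}b_n2^{-n}$ whose expansion $b=b_1b_2\cdots$ has infinitely many zeros and infinitely many ones, and we identify $x$ with $b$. We write $b^n:=b_1\cdots b_n$ and $\sigma^nb:=b_{n+1}b_{n+2}\cdots$. The number of ones in $b^n$ is $w(b^n)$, and the digitwise complement $\bar b$ is the expansion of $1-x$.

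\section{Preliminaries for Polar Codes}\label{sec:prelim}
A \emph{channel} $W$ is a binary-input memoryless channel whose mutual information under uniform input satisfies $0<I(W)<1$. It need not be symmetric, and its output may be discrete or continuous. Its Bhattacharyya parameter is $Z(W):=\sum_y\sqrt{W(y|0)W(y|1)}$, with an integral in the continuous case.

Let $U_1,U_2$ be independent uniform bits, and let $Y_1,Y_2$ be the outputs of two independent uses of $W$ with inputs $U_1\oplus U_2$ and $U_2$. The channel $W^0$ maps $U_1$ to $(Y_1,Y_2)$, and $W^1$ maps $U_2$ to $(Y_1,Y_2,U_1)$. For a word $a=a_1\cdots a_n$, put $W^a:=(\cdots(W^{a_1})\cdots)^{a_n}$ and
\begin{equation}
 p_a:=g_{a_n}\circ\cdots\circ g_{a_1},\qquad g_0(z):=2z-z^2,\qquad g_1(z):=z^2 .
\end{equation}
Each $p_a$ is an increasing bijection of $(0,1)$, and
\begin{equation}\label{eq:dual}
 p_{\bar a}(1-z)=1-p_a(z).
\end{equation}
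If $W=\mathrm{BEC}(z)$, then $Z(W)=z$ and $W^a$ is equivalent to $\mathrm{BEC}(p_a(z))$. For other channels, two erasure recursions serve as bounds.

\begin{lem}[{\cite[Prop.~5]{Arikan}, \cite[Lem.~3.16]{Korada}}]\label{lem:Z}
With $Z=Z(W)$, we have $Z(W^1)=Z^2$ and $Z\sqrt{2-Z^2}\le Z(W^0)\le 2Z-Z^2$. Hence, for every word $a$,
\begin{equation}\label{eq:sandwich}
 Z(W^a)\le p_a(Z)\qquad\text{and}\qquad Z(W^a)^2\ge p_a(Z^2).
\end{equation}
\end{lem}

A point is \emph{good}, $x\in\Gset(W)$, if $Z(W^{b^n})\to0$. It is \emph{bad}, $x\in\Bset(W)$, if $Z(W^{b^n})\to1$. By~\cite[Prop.~1]{Arikan}, these conditions are equivalent to $I(W^{b^n})\to1$ and $I(W^{b^n})\to0$, respectively. In either case $x$ \emph{polarizes} on $W$.

\begin{lem}\label{lem:return}
If $x$ does not polarize on $W$, then there is a $\delta>0$ such that, for infinitely many $n$, both $b_{n+1}=0$ and $\delta\le Z(W^{b^n})\le1-\delta$.
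\end{lem}
\begin{IEEEproof}
The sequence $Z_n:=Z(W^{b^n})$ is squared infinitely often, so its only possible limits are $0$ and $1$. Thus it does not converge, and for some $c\in(0,1)$ we have $Z_n\le c<Z_{n+1}$ infinitely often. For these $n$, Lemma~\ref{lem:Z} forces $b_{n+1}=0$ and $Z_n>c/2$.
\end{IEEEproof}

\begin{definition}[The Exceptional and the Unpolarizable Points]\label{def:sets}
A point $x$ \emph{has a threshold} if there is a $\vartheta(x)\in[0,1]$ such that $p_{b^n}(z)\to0$ for $0<z<\vartheta(x)$ and $p_{b^n}(z)\to1$ for $\vartheta(x)<z<1$. Let $\Eset$ be the set of points without a threshold, and let $\Uset$ be the set of points that polarize on no channel.
\end{definition}

Clearly $\Uset\subseteq\Eset$. Since the maps $p_{b^n}$ are increasing,
\begin{equation}\label{eq:pair}
 x\in\Eset\iff \exists\, 0<z<z'<1{:}\quad p_{b^n}(z)\not\to0\ \text{ and }\ p_{b^n}(z')\not\to1 .
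\end{equation}
By~\eqref{eq:dual}, $\Eset$ is invariant under $x\mapsto1-x$. To speak of thresholds for other channels, we use a strict form of the less noisy order.

\begin{definition}[Strictly Ordered Families]\label{def:order}
We write $V\prec W$ if there is an $\eta<1$ such that
\begin{equation}\label{eq:order}
 I(T;Y_V)\le\eta\, I(T;Y_W)
\end{equation}
for every Markov chain $T-X-(Y_V,Y_W)$ in which $T$ is finite-valued and $Y_V,Y_W$ are the outputs of $V,W$ on input $X$. A family $\Wfam=(W_\theta)_{\theta\in J}$, with $J$ a non-degenerate interval, is \emph{strictly ordered} if $W_{\theta'}\prec W_\theta$ whenever $\theta<\theta'$. A point \emph{has a threshold in $\Wfam$} if, for some $\theta^*\in[\inf J,\sup J]$, it is good for all $\theta<\theta^*$ and bad for all $\theta>\theta^*$. The other points form the set $\Eset(\Wfam)$.
\end{definition}

The BECs are strictly ordered, because $\mathrm{BEC}(z)$ gives $I(T;Y)=(1-z)I(T;X)$. The next lemma, an application of van Dijk's concavity criterion~\cite{vanDijk}, shows that the binary symmetric channels (BSCs) and the binary-input Gaussian channels are strictly ordered too.

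\begin{lem}\label{lem:order}
Let $V$ be degraded with respect to $W$, with $I(V)<I(W)$. If both $\chi^2$-divergences between $W(\cdot|0)$ and $W(\cdot|1)$ are finite, then $V\prec W$.
\end{lem}
\begin{IEEEproof}
Let $m_W:=\Ex[(-1)^X|Y_W]$ under uniform input. Let $i_W(t)$ be the mutual information of $W$, in nats, for the input with $\Ex(-1)^X=t$. Up to an affine function of $t$, it equals $-\Ex[(1+tm_W)\ln(1+tm_W)]$. Hence
\[
 -i_W''(t)=K_W(t):=\Ex\,\frac{m_W^2}{1+tm_W}.
\]
The two divergences are $4K_W(\pm1)$. If $Y_V$ is produced from $Y_W$, then $m_V=\Ex[m_W|Y_V]$, and $m_V\ne m_W$ with positive probability because $I(V)<I(W)$. The function $m\mapsto m^2/(1+tm)$ is strictly convex on $(-1,1)$, so $K_V<K_W<\infty$ on $[-1,1]$. Both functions are continuous there by dominated convergence. Thus $K_V\le\eta K_W$ for some $\eta<1$, and $\eta i_W-i_V$ is concave. With $t_T:=\Ex[(-1)^X|T]$, either channel satisfies $I(T;Y)=i(\Ex t_T)-\Ex\, i(t_T)$. Jensen's inequality now gives~\eqref{eq:order}.
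\end{IEEEproof}

\section{Properties of the Sets $\Uset$ and $\Eset$}\label{sec:properties}
Both sets are governed by the sum of the reciprocal row weights along $b$,
\begin{equation}\label{eq:S}
 S(b):=\sum_{n\ge0}2^{-w(b^n)}=\sum_{j\ge1}t_j2^{-j}\in(0,\infty],
\end{equation}
where $t_j$ is the position of the $j$-th one in $b$. The two sums agree because $2^{-w}=\sum_{j>w}2^{-j}$ and exactly $t_j$ values of $n\ge0$ satisfy $w(b^n)<j$.

\begin{prop}\label{prop:sum}
If $Z(W)<2^{-S(b)}$, then $x\in\Gset(W)$. A point is good for some channel if and only if $S(b)<\infty$, and it is bad for some channel if and only if $S(\bar b)<\infty$. Consequently,
\begin{equation}
 \Uset=\{x{:}\ S(b)=S(\bar b)=\infty\},
\end{equation}
and $\Uset$ is residual in $[0,1]$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{proof:sum}.
\end{IEEEproof}

\begin{example}
Start with the digit $1$. Whenever the word has length $n$, append $2^n$ copies of the complement of its last digit. This gives $b=1\,0^2\,1^8\,0^{2048}\cdots$. Every appended run contributes at least $1$ to $S(b)$ or to $S(\bar b)$, in alternation. Hence this point polarizes on no channel.
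\end{example}

\begin{example}\label{ex:interval}
The set $\Eset$ is strictly larger than $\Uset$. Fix $0<y<y'<1$. Append zeros until $p_{b^n}(y)>1/2$, then ones until $p_{b^n}(y')<1/2$, and repeat. The resulting point polarizes on no $\mathrm{BEC}(z)$ with $y\le z\le y'$. On the other hand, $p_{b^n}(y)\le3/4$ and $p_{b^n}(y')\ge1/4$ for all large $n$. Lemma~\ref{lem:ratio} in Appendix~\ref{proof:tails} therefore shows that the point is good for $z<y$ and bad for $z>y'$. Any closed subinterval of $(0,1)$ with non-empty interior can thus take the place of the threshold.
\end{example}

In Example~\ref{ex:interval}, both $S(b)$ and $S(\bar b)$ are finite. The next result shows that the sums along the tails of an exceptional point must nevertheless be very large. All our upper bounds on $\Eset$ follow from it.

\begin{prop}\label{prop:tails}
If $x\in\Eset$ and $0<\gamma<1$, then $S(\sigma^nb)\ge2^{\gamma n}$ for infinitely many $n$.
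\end{prop}
\begin{IEEEproof}
See Appendix~\ref{proof:tails}.
\end{IEEEproof}

In particular, row weights that are only polylogarithmic in the blocklength suffice for a threshold.

\begin{prop}\label{prop:weight}
If there is an $\epsilon>0$ such that $2^{w(b^n)}\ge n^{1+\epsilon}$ for all large $n$, then $x\notin\Eset$. The same holds with $\bar b$ in place of $b$. In contrast, there is an $x\in\Uset$ with $2^{w(b^n)}\ge n$ and $2^{w(\bar b^n)}\ge n$ for all large $n$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{proof:weight}.
\end{IEEEproof}

Now let $x$ have a threshold and let $W$ be any channel. The bounds~\eqref{eq:sandwich} leave the fate of $x$ open when $\vartheta(x)\le Z(W)\le\sqrt{\vartheta(x)}$. One might therefore expect other families to have exceptional points of their own. For strictly ordered families, this does not happen.

\begin{prop}\label{prop:transfer}
If $V\prec W$ and $x\notin\Eset$, then $x\in\Gset(W)\cup\Bset(V)$. Hence every strictly ordered family $\Wfam$ satisfies
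\begin{equation}
 \Uset\subseteq\Eset(\Wfam)\subseteq\Eset .
\end{equation}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{proof:transfer}.
\end{IEEEproof}

In~\cite{Geiger}, Reed-Muller codes are represented by the \emph{$\rho$-heavy} points, which satisfy $\liminf_n(w(b^n)-\rho n)\ge0$.

\begin{cor}\label{cor:algebraic}
Let the point $x$ be rational, or algebraic, or simply normal to base $2$, or $\rho$-heavy for some $\rho>0$. Then $x$ has a threshold in every strictly ordered family.
\end{cor}
\begin{IEEEproof}
Bailey, Borwein, Crandall, and Pomerance~\cite{Bailey} proved that a real algebraic number of degree $d\ge2$ satisfies $w(b^n)\ge cn^{1/d}$ for some $c>0$ and all large $n$. In the other cases $w(b^n)$ grows linearly. Apply Propositions~\ref{prop:weight} and~\ref{prop:transfer}.
\end{IEEEproof}

\begin{example}
The point $2/3$ has threshold $(\sqrt5-1)/2$ and does not polarize on the BEC with exactly this erasure probability~\cite[Ex.~4]{Geiger}. By Corollary~\ref{cor:algebraic}, it fails to polarize on at most one BSC and at most one Gaussian channel. The same is true of $1/\sqrt2$.
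\end{example}

\section{Preliminaries for Hausdorff Measures}\label{sec:prelim:hausdorff}
The sets $\Uset$ and $\Eset$ turn out to be too small for Hausdorff dimension to measure, so we use more general gauge functions~\cite{Falconer}.

\begin{definition}[Gauges]
For $\kappa\in\mathbb{R}$ and large real $L$, let
\begin{equation}
 H_\kappa(L):=\tfrac12(\log L)^2+\kappa\log L,\qquad h_\kappa(2^{-L}):=2^{-H_\kappa(L)},
\end{equation}
and let $h_\kappa(0):=0$. For $B\subseteq[0,1]$, put
\begin{equation}
 \Lambda_\kappa(B):=\lim_{d\downarrow0}\ \inf\Big\{\sum_ih_\kappa(\operatorname{diam}B_i){:}\ B\subseteq\bigcup_{i\ge1}B_i,\ \operatorname{diam}B_i\le d\Big\}.
\end{equation}
\end{definition}

Each $h_\kappa$ is increasing near zero, and $d^s=o(h_\kappa(d))$ as $d\to0$ for every $s>0$. A set with $\Lambda_\kappa(B)=0$ therefore has Hausdorff dimension zero.

The critical value of $\kappa$ involves the deformed exponential function
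\begin{equation}
 A(u):=\sum_{i\ge0}\frac{(-u)^i}{i!\,2^{i(i-1)/2}},\qquad A'(u)=-A(u/2).
\end{equation}
Since $A(0)=1$ and $A(2)<0$, it has a smallest positive zero, $\xi=1.48807\ldots$. This number is known from the enumeration of acyclic digraphs~\cite{Stanley}. Differential equations of this type, and growth of order $2^{(\log n)^2/2}$, also appear in the work of Mahler~\cite{Mahler} and de Bruijn~\cite{deBruijn} on binary partitions. We only need the following fact.

\begin{lem}\label{lem:eigen}
The smooth function $\varphi(u):=A(\xi u/2)$ is positive and decreasing on $[0,1]$, with $\varphi(0)=1$, and
\begin{equation}\label{eq:eigen}
 \int_{u/2}^1\varphi(v)\,dv=\frac{\varphi(u)}{\xi},\qquad 0\le u\le1 .
\end{equation}
\end{lem}
\begin{IEEEproof}
On $[0,\xi)$ we have $A>0$ and hence $A'<0$. An antiderivative of $\varphi(v)$ is $-A(\xi v)/\xi$, which vanishes at $v=1$.
\end{IEEEproof}

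\section{The Size of the Sets $\Uset$ and $\Eset$}\label{sec:size}
We can now state the main result.

\begin{prop}\label{prop:gauge}
Let
\begin{equation}
 \kappa^*:=\log\frac{e}{\sqrt2\,\xi}=0.369\ldots
\end{equation}
If $\kappa>\kappa^*$, then $\Lambda_\kappa(\Eset)=0$. If $\kappa\le\kappa^*$, then $\Lambda_\kappa(\Uset\cap O)=\infty$ for every non-empty open interval $O\subseteq[0,1]$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{proof:gauge}.
\end{IEEEproof}

The upper bound concerns the largest of our sets and the lower bound the smallest. With Propositions~\ref{prop:sum} and~\ref{prop:transfer}, we obtain a transition that does not depend on the channel family.

\begin{cor}\label{cor:gauge}
Let $B$ be $\Uset$, or $\Eset$, or $\Eset(\Wfam)$ for a strictly ordered family $\Wfam$. Then $B$ is residual, has Hausdorff dimension zero, and satisfies
\begin{equation}
 \Lambda_\kappa(B)=\begin{cases}\infty,&\text{if }\kappa\le\kappa^*,\\0,&\text{if }\kappa>\kappa^*.\end{cases}
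\end{equation}
\end{cor}

The value of $\kappa^*$ can be understood from~\eqref{eq:S}. To spoil a nearly perfect channel, a label must pass through a long stretch in which ones are rare. The borderline for the divergence of $\sum_jt_j2^{-j}$ is $t_j\approx2^j/j$. Choosing each $t_j$ below such a deadline gives the leading term $\frac12(\log n)^2$ and the factor $e/\sqrt2$. The positions must also be increasing, and by~\eqref{eq:eigen} this divides the number of choices by $\xi$ for each one.

\section{Discussion \& Outlook}\label{sec:discussion}
The polar fractal is undefined at a topologically generic point. It is nevertheless defined almost everywhere with respect to every measure that vanishes on sets of Hausdorff dimension zero. Row weights do not decide whether a point is good for a given channel. They do decide whether it is good for some channel, and a mild lower bound on them guarantees a threshold.

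Our results have three limitations. First, the relation $\prec$ does not contain all degraded pairs. It excludes, for instance, two symmetric channels that reveal their input with the same positive probability. We do not know whether Proposition~\ref{prop:transfer} holds for every degraded pair with $I(V)<I(W)$. Second, we have not measured the set of points that fail to polarize on one fixed channel, which also contains points sitting exactly at their threshold. Third, we treat only the kernel $F$. For larger kernels, several rows may have partial distance one, and the count behind Proposition~\ref{prop:gauge} changes.

\appendices
\section{Proof of Proposition~\ref{prop:sum}}\label{proof:sum}
As in~\cite{Telatar}, we follow $\ell_n:=-\log Z(W^{b^n})\in(0,\infty)$. By Lemma~\ref{lem:Z}, $\ell_{n+1}=2\ell_n$ if $b_{n+1}=1$, and
\begin{equation}\label{eq:zerostep}
 \ell_n-1\le\ell_{n+1}\le\ell_n-\tfrac12\log\big(2-Z(W^{b^n})^2\big)\qquad\text{if }b_{n+1}=0 .
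\end{equation}
The sequence $2^{-w(b^n)}\ell_n$ is thus unchanged by a one, and a zero lowers it by at most $2^{-w(b^n)}$. Hence $\ell_n\ge2^{w(b^n)}(\ell_0-S(b))$, which tends to infinity if $\ell_0>S(b)$. This proves the first claim. It also shows that $x$ is good for some BEC if $S(b)<\infty$.

Conversely, let $x\in\Gset(W)$. By~\eqref{eq:zerostep}, every sufficiently late zero lowers the positive sequence $2^{-w(b^n)}\ell_n$ by at least $2^{-w(b^n)}/4$. So the terms of $S(b)$ with $b_{n+1}=0$ have a finite sum. Those with $b_{n+1}=1$ sum to $2$, and $S(b)<\infty$ follows.

If $x\in\Bset(W)$, then $x$ is bad for $\mathrm{BEC}(Z(W))$ by~\eqref{eq:sandwich}. By~\eqref{eq:dual}, $x$ is bad for some BEC if and only if $1-x$ is good for some BEC, that is, if and only if $S(\bar b)<\infty$.

Finally, for every $K$, the set $\{x{:}\ S(b)>K\}$ is open in the set of non-dyadic points, since partial sums depend on finitely many digits. It is dense, since every word can be continued by a long run of zeros. The same holds for $\bar b$, so $\Uset$ is residual.\hfill\IEEEQED

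\section{Proof of Proposition~\ref{prop:tails}}\label{proof:tails}
For $t\in(0,1)$, put $u(t):=-\log t$ and $v(t):=-\log(1-t)$. Then
\begin{equation}\label{eq:uv}
\begin{aligned}
 u(g_1(t))&=2u(t), & v(g_1(t))&=v(t)-\log(1+t),\\
 v(g_0(t))&=2v(t), & u(g_0(t))&=u(t)-\log(2-t).
\end{aligned}
\end{equation}
Given $0<z<y<z'<1$, let $z_n<y_n<z_n'$ be their images under $p_{b^n}$.

\begin{lem}\label{lem:ratio}
If $y_n$ tends neither to $0$ nor to $1$, then $R_n:=u(z_n)/u(y_n)$ and $R_n':=v(z_n')/v(y_n)$ tend to infinity.
\end{lem}
\begin{IEEEproof}
A one leaves $R_n$ unchanged. A zero multiplies it by $\psi(z_n)/\psi(y_n)$, where
\[
 \psi(t):=\frac{u(g_0(t))}{u(t)}=1-\frac{\log(1+s)/s}{-\log(1-s)/s},\qquad s:=1-t .
\]
In the last fraction, the numerator decreases in $s$ and the denominator increases. So the positive, continuous function $\psi$ is strictly decreasing in $t$. It follows that $R_n$ is non-decreasing, and $z_n\le y_n^{R_0}$ with $R_0>1$. At each of the infinitely many times given by Lemma~\ref{lem:return} for $\mathrm{BEC}(y)$, the multiplier is at least
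\[
 \min_{\delta\le t\le1-\delta}\psi(t^{R_0})/\psi(t)>1 .
\]
Thus $R_n\to\infty$. The claim for $R_n'$ follows by~\eqref{eq:dual}.
\end{IEEEproof}

Now let $x\in\Eset$, take $z<z'$ from~\eqref{eq:pair}, and fix $y$ between them. Then Lemma~\ref{lem:ratio} applies. Write $\ell_n:=u(z_n)$ and $\ell_n':=v(z_n')$. We first show that
\begin{equation}\label{eq:superlinear}
 (\ell_n+\ell_n')/n\to\infty .
\end{equation}
Consider
\[
 D_n:=u(z_n)-u(z_n')+v(z_n')-v(z_n)\le\ell_n+\ell_n' .
\]
Let $c_n:=u(y_n)$ if $b_{n+1}=1$, and $c_n:=v(y_n)$ otherwise. If $b_{n+1}=1$, then~\eqref{eq:uv} and the fact that $(1+t)/\sqrt t$ decreases on $(0,1)$ give
\[
 D_{n+1}-D_n=\log\frac{z_n'}{z_n}-\log\frac{1+z_n'}{1+z_n}\ge\frac12\log\frac{z_n'}{z_n}\ge\frac12(R_n-1)c_n .
\]
If $b_{n+1}=0$, the symmetric computation gives $D_{n+1}-D_n\ge\frac12(R_n'-1)c_n$.

Next, $1+t\ge2\sqrt t$ implies $\log(1+t)\ge1-u(t)/2$, and likewise $\log(2-t)\ge1-v(t)/2$. By~\eqref{eq:uv}, the increment of the positive sequence $u(y_n)+v(y_n)$ is therefore at most $\frac32c_n-1$. Summing gives
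\[
 \sum_{k<n}c_k\ge\tfrac23\big(n-u(y)-v(y)\big).
\]
Since $R_n,R_n'\to\infty$, we get $D_n/n\to\infty$, which proves~\eqref{eq:superlinear}.

By~\eqref{eq:pair}, we can choose $K$ so large that $\ell_n\le K$ infinitely often, $\ell_n'\le K$ infinitely often, and $q:=2(1-1/K)>2^\gamma$. By~\eqref{eq:superlinear}, the inequalities $\ell_n\le K$ and $\ell_n'\le K$ hold together only finitely often. Hence there are pairs $m<n$, with $m$ arbitrarily large, such that
\[
 \ell_m\le K,\qquad \ell_n'\le K,\qquad \ell_k>K\ \text{ and }\ \ell_k'>K\quad\text{for }m<k<n .
\]
By~\eqref{eq:uv}, each digit doubles one of $\ell_k,\ell_k'$ and lowers the other by at most $1$. This has two consequences. First, $n-m\ge\ell_m'-K$, so~\eqref{eq:superlinear} gives $m=o(n)$ along these pairs. Second, $\ell_{k+1}\ell_{k+1}'\ge q\,\ell_k\ell_k'$ for $m<k<n$. For late pairs, therefore,
\[
 K\ell_n\ge\ell_n\ell_n'\ge K^2q^{\,n-m-1},
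\]
and so $\ell_n\ge2^{\gamma n}$. The point $\sigma^nb$ is not good for $\mathrm{BEC}(z_n)$, because $z_k\not\to0$. Proposition~\ref{prop:sum} thus yields $S(\sigma^nb)\ge\ell_n\ge2^{\gamma n}$.\hfill\IEEEQED

\section{Proof of Proposition~\ref{prop:weight}}\label{proof:weight}
Under the hypothesis, for all large $n$,
\[
 S(\sigma^nb)=\sum_{m\ge n}2^{w(b^n)-w(b^m)}\le\sum_{m\ge1}\min\{1,2^nm^{-1-\epsilon}\}=O\big(2^{n/(1+\epsilon)}\big).
\]
Proposition~\ref{prop:tails} with $1/(1+\epsilon)<\gamma<1$ shows that $x\notin\Eset$. The claim for $\bar b$ follows from the symmetry of $\Eset$.

For the counterexample, set $b_{2^j-1}=0$ and $b_{2^j}=1$ for all $j\ge1$. Among the first $n$ positions, the numbers of prescribed zeros and of prescribed ones both differ from $\log n$ by at most $1$. Fill the free positions from left to right with non-empty blocks of zeros and of ones, in alternation. After the first two blocks, $w(b^n)$ and $w(\bar b^n)$ are both at least $\log n$. Within a block of zeros that starts after position $n_0$, we have $2^{-w(b^n)}\ge2^{-n_0-1}/n$. The harmonic series diverges, so the block can be made long enough to contribute at least $1$ to $S(b)$. Treating the blocks of ones in the same way gives $S(b)=S(\bar b)=\infty$.\hfill\IEEEQED

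\section{Proof of Proposition~\ref{prop:transfer}}\label{proof:transfer}
Suppose that $x\notin\Gset(W)\cup\Bset(V)$. We show that, after finitely many digits, two erasure recursions fit between the two channels. Comparisons of this kind were used for compound capacity and alignment in~\cite{Compound,Renes}. To separate the channels we bound a variance by a derivative, an idea used for Reed-Muller codes by Reeves and Pfister~\cite{Reeves}. What we need in addition is that the Efron--Stein inequality~\cite{Efron} improves by a factor at each zero of the label.

\emph{Step 1: Reduction to erasures.}
For $0<s\le1$, let $W_{[s]}$ be $W$ with its output erased independently with probability $1-s$. The right-hand side of~\eqref{eq:order} is the mutual information between $T$ and the output of $W_{[\eta]}$, so $W_{[\eta]}$ is less noisy than $V$. This implies
\[
 I(V^a)\le I(W_{[\eta]}^a)\qquad\text{for every word }a
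\]
(cf.~\cite[Prop.~5]{Sasoglu}). Indeed, $I(V^a)=I(U;Y_1,\dots,Y_N|U')$, where $U$ is the input bit, $U'$ collects the earlier input bits, and $N=2^{|a|}$. By the chain rule and~\eqref{eq:order}, applied conditionally on $U'$ and the other outputs, replacing $V$ by $W_{[\eta]}$ in one coordinate at a time never lowers this quantity. Hence $x\notin\Bset(W_{[\eta]})$.

\emph{Step 2: The decoding tree.}
For a channel with uniform input $X$ and output $Y$, define
\[
 M:=(-1)^X\,\Ex[(-1)^X|Y],\qquad \chi:=\Ex M=\Ex M^2 .
\]
Almost surely $M\in(-1,1]$. Given $|M|>0$, the variable $M$ is negative with probability $(1-|M|)/2$. Moreover, $Z=\Ex\sqrt{1-M^2}$. These facts give
\begin{equation}\label{eq:chi}
 Z^2\le1-\chi\le Z,\qquad \Prob(M\ge0)\ge\Prob(M\le0)\ge\frac{1-\chi}4 .
\end{equation}
Suppose two independent channel uses, not necessarily of the same channel, have variables $M_1,M_2$. By Bayes' rule, the channels synthesized from them by the digits $0$ and $1$ have the variables
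\begin{equation}\label{eq:bp}
 M_1M_2\qquad\text{and}\qquad\frac{M_1+M_2}{1+M_1M_2},
\end{equation}
respectively. Both operations map $(-1,1]^2$ to $(-1,1]$ and are monotone in either argument when the other is fixed.

The variable $\Phi$ of $W_{[s]}^{b^n}$ is thus computed by a complete binary tree. Its $2^n$ leaves carry independent copies of the variable of $W_{[s]}$, and its nodes at height $k$ apply the operation belonging to $b_k$. Put $\chi_n(s):=\Ex\Phi=\Ex\Phi^2\in(0,1)$.

Let $\Phi_i$ be the value at the root when leaf $i$ is set to zero, which amounts to withholding the $i$-th output. Orthogonality of conditional expectations gives $\Ex\Phi^2-\Ex\Phi_i^2=\Ex(\Phi-\Phi_i)^2$. Since $\Ex\Phi^2$ is affine in the erasure probability of each single leaf,
\begin{equation}\label{eq:russo}
 s\chi_n'(s)=\sum_i\big(\Ex\Phi^2-\Ex\Phi_i^2\big)=\sum_i\Ex(\Phi-\Phi_i)^2 .
\end{equation}
In particular, every $\chi_n$ is non-decreasing in $s$. By~\eqref{eq:chi}, the value of a node at height $k$ is non-positive with probability at least
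\[
 \beta_k:=Z(W^{b^k})^2/4,
\]
and it is non-negative with at least this probability too.

\emph{Step 3: The gain at a zero.}
For a node $\nu$, let $P_\nu$ be the operator that averages over the leaves below $\nu$. Let $\|\cdot\|$ be the $L^2$ norm, and let $J_k$ be the sum of $\|(1-P_\nu)\Phi\|^2$ over the nodes at height $k$. Then
\[
 J_n=\operatorname{Var}\Phi=\chi_n(s)(1-\chi_n(s)).
\]
Also $J_0\le s\chi_n'(s)$ by~\eqref{eq:russo}, because $\Phi_i$ does not depend on leaf $i$. If $\nu$ has children $\nu_1,\nu_2$, then $P_\nu=P_{\nu_1}P_{\nu_2}$ is a product of commuting orthogonal projections. Hence
\begin{equation}\label{eq:split}
 \|(1-P_{\nu_1})\Phi\|^2+\|(1-P_{\nu_2})\Phi\|^2=\|(1-P_\nu)\Phi\|^2+\|(1-P_{\nu_1})(1-P_{\nu_2})\Phi\|^2 ,
\end{equation}
and so $J_k\ge J_{k+1}$.

Now let $\nu$ have height $k+1$, with $b_{k+1}=0$. Let $M_1,M_2$ be the values of its children, and let $M_1',M_2'$ be independent copies of them. Once the leaves that are not below $\nu$ are fixed, $\Phi$ is a constant plus $G(M_1M_2)$, where $G$ is monotone and $G(0)=0$. The last term of~\eqref{eq:split} equals $\frac14\Ex\Delta^2$, where
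\[
 \Delta:=G(M_1M_2)-G(M_1'M_2)-G(M_1M_2')+G(M_1'M_2').
\]
Suppose that $M_1M_2\neq0$, $M_1M_1'\le0$, and $M_2M_2'\le0$. Then the four summands, taken with their displayed signs, are all non-negative or all non-positive, so $|\Delta|\ge|G(M_1M_2)|$. This bound is trivial if $M_1M_2=0$. Given $G$, $M_1$, and $M_2$, it therefore holds with probability at least $\beta_k^2$. Hence
\[
 \Ex\Delta^2\ge\beta_k^2\,\Ex\,G(M_1M_2)^2\ge\beta_k^2\,\|(1-P_\nu)\Phi\|^2 ,
\]
and~\eqref{eq:split} gives $J_k\ge(1+\beta_k^2/4)J_{k+1}$. Altogether,
\[
 s\chi_n'(s)\ge\Pi_n\,\chi_n(s)(1-\chi_n(s)),\qquad \Pi_n:=\prod_{k<n:\ b_{k+1}=0}\big(1+\beta_k^2/4\big).
\]
The factor $\Pi_n$ does not depend on $s$. Integrating over $[\eta,1]$, we obtain
\begin{equation}\label{eq:odds}
 \frac{\chi_n(\eta)}{1-\chi_n(\eta)}\le\eta^{\Pi_n}\,\frac{\chi_n(1)}{1-\chi_n(1)} .
\end{equation}

\emph{Step 4: Two erasure channels.}
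Since $\chi_n(\eta)\le\chi_n(1)$ and $x\notin\Bset(W_{[\eta]})$, we have $x\notin\Bset(W)$ by~\eqref{eq:chi}. So $x$ does not polarize on $W$, and Lemma~\ref{lem:return} gives $\Pi_n\to\infty$. At the times $n$ provided by that lemma, $Z(W^{b^n})\le1-\delta$, while~\eqref{eq:chi} and~\eqref{eq:odds} give
\[
 Z(W_{[\eta]}^{b^n})\ge1-\chi_n(\eta)\ge1-\eta^{\Pi_n}/\delta^2\to1 .
\]
Fix such an $n$ with $Z(W^{b^n})<Z(W_{[\eta]}^{b^n})^2$, and let $z<z'$ be the preimages of these two numbers under $p_{b^n}$. By~\eqref{eq:sandwich}, for all $m\ge n$,
\[
 p_{b^m}(z)\ge Z(W^{b^m})\qquad\text{and}\qquad p_{b^m}(z')\le Z(W_{[\eta]}^{b^m})^2 .
\]
Thus $p_{b^m}(z)\not\to0$ and $p_{b^m}(z')\not\to1$, and $x\in\Eset$ by~\eqref{eq:pair}. This proves the first claim.

For a strictly ordered family and $x\notin\Eset$, let $\theta^*$ be the infimum of those $\theta$ with $x\notin\Gset(W_\theta)$, or $\sup J$ if there are none. Then $x$ is good for $\theta<\theta^*$, and by the first claim it is bad for $\theta>\theta^*$. So $\Eset(\Wfam)\subseteq\Eset$. The inclusion $\Uset\subseteq\Eset(\Wfam)$ is immediate.\hfill\IEEEQED

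\section{Proof of Proposition~\ref{prop:gauge}}\label{proof:gauge}
Both bounds use the same deadlines. For a parameter $\alpha\ge1$ and $i\ge2$, let
\begin{equation}
 \tau_i:=\frac{2^i}{i^\alpha\log i},\qquad Q_i:=\sum_{j=2}^i\log\frac{\tau_j}{\xi}.
\end{equation}
Then $\tau_{i+1}/\tau_i\le2$, $\tau_{i+1}/\tau_i=2+O(1/i)$, and $Q_i\sim i^2/2$. The series $\sum_i\tau_i2^{-i}$ converges if $\alpha>1$ and diverges if $\alpha=1$.

\begin{lem}\label{lem:asymptotics}
As $i\to\infty$,
\begin{equation}
 Q_i-H_\kappa(\tau_{i+1})=\big(\kappa^*-\kappa+(\alpha-1)\log e\big)\,i+\big(\log e+o(1)\big)\frac{i}{\ln i}.
\end{equation}
\end{lem}
\begin{IEEEproof}
Write $\log\tau_i=i-\lambda_i$, with $\lambda_i:=\alpha\log i+\log\log i$. Then
\begin{align*}
 Q_i&=\frac{i^2}2+\frac i2-i\log\xi-\sum_{j=2}^i\lambda_j+O(1),\\
 H_\kappa(\tau_{i+1})&=\frac{i^2}2+i+\kappa i-(i-1)\lambda_i+O\big((\log i)^2\big).
\end{align*}
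Moreover,
\[
 (i-1)\lambda_i-\sum_{j=2}^i\lambda_j=\sum_{j=2}^{i-1}(j-1)(\lambda_{j+1}-\lambda_j)=\sum_{j=2}^{i-1}\Big(\alpha\log e+\frac{\log e}{\ln j}+O(1/j)\Big).
\]
The claim follows from $\sum_{j=2}^{i-1}1/\ln j\sim i/\ln i$ and $\kappa^*=\log e-\frac12-\log\xi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the Upper Bound]
Let $\kappa>\kappa^*$, and choose $\alpha>1$ with $(\alpha-1)\log e<\kappa-\kappa^*$. By Lemma~\ref{lem:asymptotics},
\[
 C_0:=\sum_{i\ge2}2^{Q_i-H_\kappa(\tau_{i+1})}<\infty .
\]

For $r\ge2$ and $k\ge0$, let $N(r,k)$ be the number of integer sequences $1\le t_1<\dots<t_k$ with $t_j\le\tau_{r+j}$ for all $j$, where $N(r,0)=1$. The unit cubes $\prod_j(t_j-1,t_j)$ belonging to these sequences are disjoint, and they lie in the region given by $0<s_1<\dots<s_k$ and $s_j\le\tau_{r+j}$. Substitute $s_j=\tau_{r+j}u_j$. As $\tau_{i+1}\le2\tau_i$, the new variables satisfy $u_{j-1}/2<u_j\le1$, with $u_0:=0$. Bound the integrand $1$ by $\varphi(u_k)/\varphi(1)$, and integrate out $u_k,\dots,u_1$ in this order using~\eqref{eq:eigen}. This gives
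\begin{equation}\label{eq:count}
 N(r,k)\le\frac{\xi^{-k}}{\varphi(1)}\prod_{j=1}^k\tau_{r+j}=\frac{2^{Q_{r+k}-Q_r}}{\varphi(1)} .
\end{equation}

Let $n_1$ be large, and let $x\in\Eset$. By Proposition~\ref{prop:tails}, there is an $n\ge n_1$ with $S(\sigma^nb)\ge2^r$, where $r:=\lfloor n/2\rfloor$. Let $t_1<t_2<\cdots$ be the positions of the ones in $\sigma^nb$. If $t_j\le\tau_{r+j}$ held for all $j$, then~\eqref{eq:S} would give
\[
 S(\sigma^nb)\le2^r\sum_{i>r}\tau_i2^{-i}<2^r .
\]
So there is a least $k\ge0$ with $t_{k+1}>\tau_{r+k+1}$. The word $b^n$ and the positions $t_1,\dots,t_k$ then determine the first $n+\lfloor\tau_{r+k+1}\rfloor$ digits of $b$. They confine $x$ to an interval of length at most $2^{-\tau_{r+k+1}}$.

Taken over all $n\ge n_1$ and all choices of $b^n$, $k$, and $t_1,\dots,t_k$, these intervals cover $\Eset$. By~\eqref{eq:count}, the sum of $h_\kappa$ over their lengths is at most
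\[
 \sum_{n\ge n_1}2^n\sum_{k\ge0}N(r,k)\,2^{-H_\kappa(\tau_{r+k+1})}\le\frac{C_0}{\varphi(1)}\sum_{n\ge n_1}2^{\,n-Q_{\lfloor n/2\rfloor}} .
\]
Since $Q_{\lfloor n/2\rfloor}\sim n^2/8$, this tends to zero as $n_1\to\infty$. So does the largest length, and hence $\Lambda_\kappa(\Eset)=0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of the Lower Bound]
As $h_\kappa$ decreases in $\kappa$, it suffices to treat $\kappa=\kappa^*$. Take $\alpha=1$ and
\[
 \tilde H(L):=H_{\kappa^*}(L)+\sqrt{\log L}.
\]
We construct a random point that lies in $\Uset\cap O$ almost surely and satisfies
\begin{equation}\label{eq:mass}
 \Prob(b^m=a)\le2^{-\tilde H(m)}\qquad\text{for all large $m$ and all }a\in\{0,1\}^m .
\end{equation}

\emph{Step 1: A chain of positions.}
Given a large $r$, start at $t_r:=\lfloor\tau_r\rfloor$. Given $t_i$, choose an integer $t_{i+1}\in(t_i,\tau_{i+1}]$ with probability proportional to $\varphi(t_{i+1}/\tau_{i+1})$. Put $u_i:=t_i/\tau_i\in[0,1]$. We have $t_i/\tau_{i+1}=u_i/2+O(1/i)$, and $\varphi$ is monotone and bounded away from zero. By~\eqref{eq:eigen}, the normalizing sum is therefore
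\[
 \tau_{i+1}\int_{t_i/\tau_{i+1}}^1\varphi(v)\,dv+O(1)=\frac{\tau_{i+1}}{\xi}\,\varphi(u_i)\big(1+O(1/i)\big),
\]
uniformly in $t_i$. In a product of transition probabilities, the values of $\varphi$ telescope. Hence there is an absolute constant $C$ such that, for large $r$ and $i\ge r$, every value of $(t_{r+1},\dots,t_i)$ has probability at most
\begin{equation}\label{eq:chain}
 \frac{2^{Q_r-Q_i}}{\varphi(1)}\prod_{j=r}^{i-1}\big(1+O(1/j)\big)\le i^C\,2^{Q_r-Q_i}.
\end{equation}

For large $i$, all integers in $[\frac34\tau_{i+1},\tau_{i+1}]$ are allowed values of $t_{i+1}$. Whatever the past, $u_{i+1}\ge3/4$ thus has conditional probability at least $\varphi(1)/5$. The indicators of these events stochastically dominate an i.i.d.\ Bernoulli sequence $(B_i)$ with positive mean. The series $\sum_iB_i/(i\log i)$ diverges almost surely, since the means of its terms have an infinite sum and their variances a finite one. Consequently,
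\begin{equation}\label{eq:diverge}
 \sum_{i>r}t_i2^{-i}=\sum_{i>r}\frac{u_i}{i\log i}=\infty\qquad\text{almost surely.}
\end{equation}
Fix $r_0$ so large that the above holds for $r\ge r_0$ and that
\begin{equation}\label{eq:r0}
 Q_i\le\tfrac12\lfloor\tau_i\rfloor\qquad\text{and}\qquad i^C\,2^{-Q_i}\le2^{-\tilde H(\tau_{i+1})}\qquad\text{for all }i\ge r_0 .
\end{equation}
The second inequality can be met by Lemma~\ref{lem:asymptotics}, because $C\log i+\sqrt{\log\tau_{i+1}}=o(i/\ln i)$.

\emph{Step 2: The random point.}
Begin with a fixed word $a_0$ whose dyadic interval lies in $O$. Append independent fair digits up to a length $n_0$ such that $n_0-|a_0|\ge\tilde H(n_0)$ and $0\le\tilde H'\le1$ on $[n_0,\infty)$. Then proceed in rounds, with fresh randomness in each. The \emph{rare digit} is $1$ in odd rounds and $0$ in even rounds. A round that starts from a word of length $n$ runs as follows.
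\begin{enumerate}
 \item Let $r\ge r_0$ be the least index with $t_r=\lfloor\tau_r\rfloor\ge2n$. Append independent fair digits up to position $t_r$.
 \item Run the chain from $t_r$. Write the rare digit at $t_{r+1},t_{r+2},\dots$, and the other digit at the remaining positions after $t_r$.
 \item End the round at the first position $t_i$ for which $\sum_{j=r+1}^it_j2^{-j}\ge2^{t_r}$.
\end{enumerate}
By~\eqref{eq:diverge}, every round ends almost surely. Up to position $t_j$, the rare digit occurs at most $t_r+j$ times in $b$. By the second formula in~\eqref{eq:S}, every odd round thus contributes at least $\sum_jt_j2^{-t_r-j}\ge1$ to $S(b)$. Likewise, every even round contributes at least $1$ to $S(\bar b)$. Both digits occur infinitely often, so Proposition~\ref{prop:sum} gives $x\in\Uset\cap O$ almost surely.

\emph{Step 3: The mass of a word.}
We prove~\eqref{eq:mass} by induction on $m\ge n_0$. The case $m=n_0$ holds by the choice of $n_0$. A word of length $m$ and positive probability determines the rounds up to position $m$, as well as all chain positions that are at most $m$. If its last digit is a fair digit, its probability is half that of its prefix, and $\tilde H'\le1$ completes the step.

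Otherwise, position $m$ lies after $t_r$ in a round with parameters $n$ and $r$. Let $i\ge r$ be the largest index in this round with $t_i\le m$. Then $m\le\tau_{i+1}$. The word fixes $t_r-n\ge t_r/2$ fair digits of this round, and it fixes $t_{r+1},\dots,t_i$. By~\eqref{eq:chain} and~\eqref{eq:r0}, its probability is at most
\[
 2^{-t_r/2}\,i^C\,2^{Q_r-Q_i}\le i^C\,2^{-Q_i}\le2^{-\tilde H(\tau_{i+1})}\le2^{-\tilde H(m)} .
\]

\emph{Step 4: Conclusion.}
We finish with the mass distribution argument~\cite[Ch.~4]{Falconer}. A set of small diameter $d\in(2^{-m-1},2^{-m}]$ meets at most three dyadic intervals of length $2^{-m}$. By~\eqref{eq:mass} and $\tilde H'\le1$, its outer measure under the law of $x$ is at most
\[
 3\cdot2^{-\tilde H(m)}\le6\cdot2^{-\sqrt{\log\log(1/d)}}\,h_{\kappa^*}(d).
\]
Single points have measure zero, and $\Uset\cap O$ has measure one. For small $d$, every cover $(B_i)$ of $\Uset\cap O$ by sets of diameter at most $d$ therefore satisfies
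\[
 \sum_ih_{\kappa^*}(\operatorname{diam}B_i)\ge\tfrac16\,2^{\sqrt{\log\log(1/d)}} .
\]
Letting $d\to0$ gives $\Lambda_{\kappa^*}(\Uset\cap O)=\infty$.
\end{IEEEproof}

\end{document}
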